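\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent{\bf Proof}\quad}{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\jet}{\mathrm{j}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\im}{\operatorname{im}}
\title{Well-Posedness of Stochastic Singular Linear Systems with Bounded Measurable Random Coefficients and Related Linear-Quadratic Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

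\begin{document}
\maketitle

\noindent\textbf{Abstract.}\quad
We consider linear stochastic singular systems on a finite horizon, driven by a Brownian motion and a Poisson random measure. The coefficients are bounded, possibly rectangular, and predictable in the filtration of the noise. No continuity, constant rank or index assumption is made. We give a necessary and sufficient condition for well-posedness, by which we mean solvability from every initial time for every square-integrable control, together with a uniform $L^2$ estimate. The condition consists of a spectral gap for the value matrix of one unconstrained linear-quadratic problem, and the unique bounded solvability of a pointwise linear equation. For constant coefficients it reduces to the known criterion for unique solvability. We turn it into a finite algebraic test for regime-switching coefficients, and for well-posedness on all horizons when the coefficients are deterministic and analytic and the noise is Brownian. We also obtain the optimal feedback for well-posed systems with uniformly positive running weights and a nonnegative terminal weight.

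\vspace{2mm}\noindent\textbf{Keywords.}\quad
Singular system, well-posedness, random coefficients, Poisson jumps, regime switching, linear-quadratic optimal control.

\vspace{2mm}\noindent\textbf{AMS subject classification.} 60H10, 34A09, 93E20

\section{Introduction}
Singular systems couple differential equations with algebraic constraints, and their study goes back to Rosenbrock \cite{Ros}. The basic deterministic model is
\[
\tfrac{d}{dt}(Ex)=Ax+Bu .
\]
For constant matrices, its solvability is read from the Kronecker form or from the Wong sequences \cite{Dai,Wong}. For time-varying matrices, the classical theory differentiates the coefficients and works with rank conditions \cite{Cam,KM}. Neither tool applies to measurable coefficients, and freezing the time gives the wrong answer.

\begin{example}\label{ex:intro}
Let $S\subset[0,T]$ be a Borel set such that both $S$ and its complement meet every interval in positive measure, and consider
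\[
\tfrac{d}{dt}(1_Sx)=x+u .
\]
The frozen equations are $\dot x=x+u$ and $0=x+u$, and both are uniquely solvable for every $u$. However, the continuous version of $1_Sx$ vanishes on a dense set, hence everywhere. So there is no solution for $u\equiv1$.
\end{example}

For stochastic systems, most results give sufficient conditions; see \cite{HM,ZZ} for Markovian switching. Li, Nie and Wu \cite{LNW} asked when
\[
E\,dx=(Ax+Bu)\,dt+(Cx+Du)\,dW
\]
has exactly one solution for every square-integrable control. They gave criteria for constant square matrices when $C=0$, when $C=A$, and when the system is strongly regular. They also observed that their method does not apply to coefficients depending on $(t,\omega)$ \cite[Remark 3.8]{LNW}. Recently, Li, Wang and Wu \cite[Theorem 3.7]{LWW} settled the constant coefficient case completely, with rectangular matrices and Poisson jumps, by means of a generalized Wong sequence. That theorem is the closest predecessor of our work. According to \cite{LWW}, Sun and Xu (reference [24] there) gave criteria for $L^p$-solutions of uncontrolled time-varying systems; we know their paper only through this description. We are not aware of a criterion for controlled systems with measurable coefficients, whether random or deterministic.

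We treat arbitrary bounded coefficients that are predictable in the filtration of the noise. Our contributions are the following.
\begin{itemize}
\item Theorem \ref{main} characterizes well-posedness in Hadamard's sense, that is, existence from every initial time for every control, with a uniform estimate (Definition \ref{def:wp}). The role of the Wong sequence is taken by the value matrix $\Sigma$ of an unconstrained linear-quadratic (LQ) problem built from $(E,A,C)$. The system is well-posed if and only if the nonzero eigenvalues of $\Sigma$ stay away from zero and a pointwise linear equation has a unique solution, which is bounded. This equation contains an It\^o correction that is absent for constant coefficients.
\item The main difficulty is that the constraints cannot be differentiated. We show that well-posedness itself forces the projection onto the consistent initial values to be a semimartingale. We then reduce the system to a normal stochastic differential equation (SDE). Its coefficients may be unbounded, but they satisfy a bound of BMO type.
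\item We make the criterion finite for regime-switching systems, in which $E$ may also switch (Theorem \ref{thm:switch}). For these systems our notion is equivalent to the one in \cite{LNW,LWW}, and the case of one regime is the criterion of \cite{LWW}. We do the same for well-posedness on all horizons of Brownian systems with deterministic analytic coefficients (Theorem \ref{thm:analytic}).
\item We solve the finite-horizon LQ problem with random coefficients, uniformly positive running weights and a nonnegative terminal weight, under a gap condition that all well-posed systems satisfy (Theorem \ref{thm:LQ}).
\end{itemize}
For general coefficients, unique solvability without a uniform estimate is a strictly weaker property (Example \ref{ex:gap}), and we do not characterize it.

Several tools come from earlier work. The semimartingale property of LQ values follows the dynamic programming approach of Tang \cite{Tang}. For degenerate problems with Brownian noise it was proved, with the accompanying inequality and BMO bound, by Zhang, Yang and Meng \cite{ZYM}. Dual control problems for deterministic singular systems appear in \cite{Zhuk}. Inverse Riccati matrices are a familiar device for terminal constraints \cite{LZ}; see \cite{AKPP} for constraints given by a random terminal subspace. Our way of writing It\^o's product rule is a commutative case of Belavkin's triangular representation \cite{Bel}.

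Section 2 collects notation and two lemmas. Section 3 proves the well-posedness criteria, and Section 4 treats the LQ problem. Section 5 contains examples, and Section 6 concludes. The matrix $\Sigma$ is constructed in the appendix.

\section{Notations and preliminaries}
For a matrix $X$, we write $X^\T$, $X^+$ and $\im X$ for its transpose, Moore--Penrose inverse and range. The horizon $T>0$ is finite, and ``a.e.'' refers to $dt\otimes d\mathbb P$. The letter $c$ denotes deterministic constants that do not depend on the initial time, the initial value or the control.

Let $W$ be a $d$-dimensional Brownian motion. Let $N$ be an independent Poisson random measure with a standard Borel mark space $\Theta_0$ and intensity $dt\,\nu(de)$, where $\nu$ is $\sigma$-finite. Let $\{\F_t\}$ be their augmented natural filtration. To treat both noises at once, put $\Theta=\{1,\dots,d\}\sqcup\Theta_0$, extend $\nu$ by counting measure, let $\chi$ be the indicator of $\Theta_0$, and write
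\[
\sigma\,dM=\sum_{i=1}^d\sigma(i)\,dW_i+\int_{\Theta_0}\sigma(e)\big(N(dt,de)-dt\,\nu(de)\big).
\]
The inner product and norm of $L^2(\nu)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We use the following spaces, with values in vectors or matrices.
\begin{itemize}
\item $L^2_{\F_s}$ and $L^2_{\mathcal P}(s,T)$: the square-integrable $\F_s$-measurable variables, and the square-integrable predictable processes on $[s,T]$.
\item $\mathcal S$: the processes $X=X(0)+\int\partial X\,dM+V$, where $\partial X$ is predictable with $\int_0^T\|\partial X\|^2dt<\infty$ a.s., and $V$ is predictable, c\`adl\`ag, of finite variation and null at $0$. We write $dV=\dot X\,dt+dX^\sharp$ for the Lebesgue decomposition and call $X^\sharp$ the singular part. The same notation is used on $[s,T]$.
\item $\mathcal S_b$: the bounded $X\in\mathcal S$ such that $\E\big[\int_{(\tau,T]}(|dV|+\|\partial X\|^2dt)\,\big|\,\F_\tau\big]\le c$ for all stopping times $\tau\le T$.
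\item $\mathcal I_s$: the $\R^m$-valued $z\in\mathcal S$ on $[s,T]$ with $z^\sharp=0$ and with $z(s)$, $\dot z$ and $\|\partial z\|$ square-integrable.
\end{itemize}
By Doob's inequality, every $z\in\mathcal I_s$ satisfies
\begin{equation}\label{doob}
\E\sup_{s\le t\le T}|z(t)|^2\le c\,\E\Big[|z(s)|^2+\int_s^T(|\dot z|^2+\|\partial z\|^2)\,dt\Big].
\end{equation}

We use three standard facts. Every square-integrable martingale is a constant plus an integral with respect to $M$ \cite[Theorem III.4.34]{JS}. Such integrals do not jump at predictable times, so they have no common jumps with singular parts. For semimartingales $Y$ and $U$, the linear equation $dz=dY\,z_-+dU$ has exactly one solution for each initial value \cite[Chapter V, Theorem 7]{Pro}.

If $X\in\mathcal S$ takes values in a closed set, then so does $X_-+\chi\partial X$, for almost all $(t,\omega,e)$. Indeed, this quantity equals $X(t)$ at every atom $(t,e)$ of $N$, and the compensation formula applies.

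\begin{definition}
Let $\mathbb J$ be the Hilbert space $\R^m\times L^2(\nu;\R^m)\times\R^m$, with norm $|\cdot|$. We also equip it with the indefinite symmetric form
\[
[(z,\sigma,b),(p,q,a)]=z\cdot a+\langle\sigma,q\rangle+b\cdot p .
\]
The jet of an $\R^m$-valued $z\in\mathcal S$ is $\jet z=(z_-,\partial z,\dot z)$. For a bounded $m\times m$ matrix process $X\in\mathcal S$, we define a.e.\ a bounded operator on $\mathbb J$ by
\[
\bJ_X(z,\sigma,b)=\Big(X_-z,\ \ \partial X\,z+(X_-+\chi\partial X)\sigma,\ \ \dot Xz+\int\partial X\,\sigma\,d\nu+X_-b\Big).
\]
\end{definition}

\begin{lemma}\label{lem:ito}
Let $X,Y\in\mathcal S$ be bounded $m\times m$ matrix processes, and let $z\in\mathcal S$ be $\R^m$-valued.
\begin{itemize}
\item[(a)] We have $Xz\in\mathcal S$, $\jet(Xz)=\bJ_X\jet z$ and $\bJ_{XY}=\bJ_X\bJ_Y$ a.e., and
\[
d(Xz)^\sharp=dX^\sharp z_-+X_-dz^\sharp+\Delta X^\sharp\Delta z^\sharp .
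\]
\item[(b)] If $X$ is symmetric, then $\bJ_X$ is symmetric for $[\cdot,\cdot]$. If also $z^\sharp=0$, then
\[
z^\T Xz-\int[\jet z,\bJ_X\jet z]\,dt-\int z_-^\T\,dX^\sharp z_-
\]
is, up to its initial value, a local martingale.
\end{itemize}
\end{lemma}
\begin{proof}
The quadratic covariation of $X$ and $z$ has the differential
\[
\chi\,\partial X\,\partial z\,dM+\Big(\int\partial X\,\partial z\,d\nu\Big)dt+\Delta X^\sharp\Delta z^\sharp .
\]
Integration by parts gives the formulas for $Xz$. Applying them to the columns of $Y$ and substituting in the definition gives $\bJ_{XY}=\bJ_X\bJ_Y$. The symmetry in (b) is read from the definition. The last assertion is integration by parts for $z\cdot(Xz)$.
\end{proof}

Part (b) of the next lemma is a known inequality of BMO theory; see \cite{DT}.
\begin{lemma}\label{lem:bmo}
\begin{itemize}
\item[(a)] If $X\in\mathcal S_b$ and $f$ is of class $C^2$ with compact support, then $f(X)\in\mathcal S_b$.
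\item[(b)] Let $g\ge0$ be predictable with $\E[\int_\tau^Tg\,dt\,|\,\F_\tau]\le c$ for all stopping times $\tau\le T$. Then $\E\int_0^Tg|y|^2dt\le c\,\E\sup_t|y(t)|^2$ for every adapted c\`adl\`ag $y$.
\end{itemize}
\end{lemma}
\begin{proof}
By the formulas of It\^o and Taylor, $\|\partial f(X)\|\le c\|\partial X\|$, and the predictable part of $f(X)$ has variation dominated by $c(|dV|+\|\partial X\|^2dt)$. This proves (a). For (b), condition at the first time at which $|y|^2>\lambda$. This gives $\E\int_0^Tg1_{\{|y|^2>\lambda\}}dt\le c\,\mathbb P(\sup_t|y|^2>\lambda)$. Now integrate over $\lambda>0$.
\end{proof}

\section{The well-posedness of singular linear SDE}
For $0\le s<T$, $\xi\in L^2_{\F_s}$ and an $\R^r$-valued control $u\in L^2_{\mathcal P}(s,T)$, consider
\begin{equation}\label{sys}
\left\{\begin{aligned}
&dz=(Ax+Bu)\,dt+(Cx+Du)\,dM,\qquad z(s)=\xi,\\
&z=Ex\quad\text{a.e.\ on }[s,T].
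\end{aligned}\right.
\end{equation}
Here $E,A,C(e)$ are $m\times n$ matrices and $B,D(e)$ are $m\times r$ matrices. Our only standing assumption is that they are predictable and that $|E|,|A|,|B|,\|C\|,\|D\|$ are bounded.

A solution is a process $x\in L^2_{\mathcal P}(s,T)$ such that the process $z\in\mathcal I_s$ defined by the first line satisfies the second. A solution with $u=0$ is called \emph{free}. We call $\xi$ \emph{consistent} at $s$ if it is the initial value of a free solution on $[s,T]$.

\begin{definition}\label{def:wp}
System \eqref{sys} is well-posed if the following hold.
\begin{itemize}
\item[{\rm(W1)}] For every $s<T$ and every $u$, there is a solution with $\xi=0$.
\item[{\rm(W2)}] There is a constant $c$ such that every solution, for all $s$, $\xi$ and $u$, satisfies
\[
\E\int_s^T|x|^2dt\le c\,\E\Big[|\xi|^2+\int_s^T|u|^2dt\Big].
\]
\end{itemize}
\end{definition}
By linearity, (W2) implies uniqueness. Proposition \ref{prop:wong} compares this definition with that of \cite{LNW,LWW}.

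\subsection{The case of measurable random coefficients}
Put
\[
\bA x=(Ex,Cx,Ax),\qquad \bB v=(0,Dv,Bv),\qquad
\bA^\star(p,q,a)=A^\T p+\int C^\T q\,d\nu+E^\T a .
\]
Then $[\bA x,\pi]=x\cdot\bA^\star\pi$ for $\pi\in\mathbb J$, and the equations in \eqref{sys} say that $\jet z=\bA x+\bB u$ a.e.

Fix a bounded, uniformly positive definite, $\F_T$-measurable matrix $H$. The reader may take $H=I$ until Section 4. The \emph{energy} of a free solution is $\E[z(T)^\T Hz(T)+\int_s^T|x|^2dt]$. We introduce a normal LQ problem, with state equation $dp=a\,dt+q\,dM$ and unconstrained controls $(a,q)$.

\medskip
\textbf{Problem (DP).} Given $\eta\in L^2_{\F_s}$, minimize
\[
J_s^*(p)=\E\Big[p(T)^\T H^{-1}p(T)+\int_s^T|\bA^\star\jet p|^2dt\Big]
\]
over all $p\in\mathcal I_s$ with $p(s)=\eta$.

\medskip
The following lemma is proved in Appendix A.
\begin{lemma}\label{lem:sigma}
There is a unique symmetric matrix process $\Sigma\in\mathcal S_b$ such that the infimum in Problem (DP) equals $\E[\eta^\T\Sigma(s)\eta]$ for all $s\le T$ and all $\eta$. It satisfies $\Sigma\ge0$ and $\Sigma(T)=H^{-1}$, and it has the following properties.
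\begin{itemize}
\item[(a)] $\xi$ is consistent at $s$ if and only if $\xi\in\im\Sigma(s)$ a.s.\ and $\E[\xi^\T\Sigma(s)^+\xi]<\infty$. This expectation is then the least energy of a free solution starting from $\xi$.
\item[(b)] $d\Sigma^\sharp\ge0$, and for a.e.\ $(t,\omega)$,
\begin{equation}\label{lmi}
\mathcal Q(\pi):=[\pi,\bJ_\Sigma\pi]+|\bA^\star\pi|^2\ge0\qquad\text{for all }\pi\in\mathbb J .
\end{equation}
\end{itemize}
\end{lemma}

\begin{remark}
The matrix $\Sigma$ can be computed from standard Riccati equations. For instance, let $d=1$ and $\Theta_0=\emptyset$, and add $\varepsilon\E\int_s^T(|a|^2+|q|^2)dt$ to $J_s^*$. By \cite{Tang}, the new value matrix solves
\[
\dot\Sigma_\varepsilon+AA^\T=L_\varepsilon\big(\varepsilon I+\mathrm{diag}(0,\Sigma_\varepsilon)+UU^\T\big)^{-1}L_\varepsilon^\T,\qquad\Sigma_\varepsilon(T)=H^{-1},
\]
where $U=\binom EC$ and $L_\varepsilon=(\Sigma_\varepsilon\ \ \partial\Sigma_\varepsilon)+AU^\T$. Since two infima commute, $\Sigma_\varepsilon(t)$ decreases to $\Sigma(t)$ as $\varepsilon\downarrow0$. The proofs below do not use this.
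\end{remark}

The first half of our criterion is the gap condition
\begin{itemize}
\item[(G)] There is $\delta>0$ such that, a.s., $\Sigma(t)$ has no eigenvalue in $(0,\delta)$ for any $t\in[0,T]$.
\end{itemize}

\begin{lemma}\label{lem:gap}
Condition {\rm(G)} holds if and only if there is $c$ such that, for all $s$, every $\xi$ consistent at $s$ is the initial value of a free solution with energy at most $c\,\E|\xi|^2$. In that case,
\[
\Pi:=\Sigma\Sigma^+\qquad\text{and}\qquad P:=\Sigma^+
\]
belong to $\mathcal S_b$, and
\begin{equation}\label{sing}
d\Pi^\sharp\,\Pi_-=0,\qquad \Pi_-\,dP^\sharp\,\Pi_-\le0 .
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:sigma}(a), (G) implies the energy bound. Conversely, apply the bound to $\xi=\Sigma(s)\eta$ for all $\eta\in L^2_{\F_s}$. This gives $\Sigma(s)\le c\,\Sigma(s)^2$ a.s. Then (G) follows from right-continuity and $\Sigma(T)=H^{-1}$.

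Under (G), $\Sigma$ takes values in the compact set of symmetric matrices with spectrum in $\{0\}\cup[\delta,c]$. On this set, $XX^+$ and $X^+$ are given by contour integrals of the resolvent around $[\delta,c]$. Hence they extend to smooth functions of $X$ with compact support. Lemma \ref{lem:bmo}(a) gives $\Pi,P\in\mathcal S_b$. By continuity, $P_-=\Sigma_-^+$ and $\Pi_-=\Sigma_-\Sigma_-^+$.

We prove \eqref{sing} first for the jumps. Singular parts jump at predictable times. At such a time $\Delta X^\sharp=\Delta X$ for every $X\in\mathcal S$, so $\Sigma\ge\Sigma_-$. Hence $\im\Sigma\supset\im\Sigma_-$, which means $\Delta\Pi\,\Pi_-=0$. For $\zeta\in\im\Sigma_-$ we also have
\[
\zeta^\T P\zeta=\sup_\eta(2\zeta\cdot\eta-\eta^\T\Sigma\eta)\le\sup_\eta(2\zeta\cdot\eta-\eta^\T\Sigma_-\eta)=\zeta^\T P_-\zeta .
\]

Now let $d^cX$ be the continuous part of $dX^\sharp$. By Lemma \ref{lem:ito}(a), it obeys the ordinary Leibniz rule. From $(I-\Pi)\Sigma=0$ we get
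\[
(I-\Pi)\,d^c\Sigma=d^c\Pi\,\Sigma,\qquad\text{and so}\qquad(I-\Pi)\,d^c\Sigma\,(I-\Pi)=0 .
\]
Since $d^c\Sigma\ge0$, this forces $(I-\Pi)\,d^c\Sigma=0$. Thus $d^c\Pi\,\Pi=0$, and by symmetry $d^c\Pi=d^c\Pi\,\Pi+\Pi\,d^c\Pi=0$. Finally, $P\Sigma=\Pi$ gives $\Pi\,d^cP\,\Pi=-P\,d^c\Sigma\,P\le0$.
\end{proof}

The next step extracts a state feedback from the dual inequality \eqref{lmi}.
\begin{lemma}\label{lem:G}
Under {\rm(G)}, there is a predictable $n\times m$ matrix process $G$ such that, a.e.,
\begin{equation}\label{inv}
G=G\Pi_-,\qquad EG=\Pi_-,\qquad \bJ_\Pi\bA G=\bA G,
\end{equation}
\begin{equation}\label{diss}
[\bA G\zeta,\bJ_P\bA G\zeta]+|G\zeta|^2\le0\qquad\text{for all }\zeta\in\R^m .
\end{equation}
Moreover, $\E[\int_\tau^T|G|^2dt\,|\,\F_\tau]\le c$ for all stopping times $\tau\le T$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:ito}(a), $\bJ_\Pi\bJ_\Sigma=\bJ_\Sigma=\bJ_\Sigma\bJ_P\bJ_\Sigma$ a.e. Fix $(t,\omega)$ outside a null set, and write $\Sigma,\Pi,P$ for their left limits. Let $\zeta\in\im\Sigma$. We minimize $\mathcal Q$ over the $\pi=(p,q,a)$ with $\Sigma p=\zeta$. These form a translate of $\mathbb J_0=\ker\Sigma\times L^2(\nu;\R^m)\times\R^m$.

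The minimum is attained. Indeed, the self-adjoint operator representing $\mathcal Q$ on $\mathbb J_0$ is a finite-rank perturbation of $(p,q,a)\mapsto(0,(\Sigma+\chi\partial\Sigma)q,0)$. The latter has closed range, because $\Sigma+\chi\partial\Sigma$ inherits the gap. So the former has closed range too. Since $\mathcal Q$ is bounded below, the linear term of the minimization is orthogonal to the kernel of this operator, and therefore lies in its range.

At a minimizer $\pi=(p,q,a)$, we have $[\pi',\bJ_\Sigma\pi+\bA\bA^\star\pi]=0$ for all $\pi'\in\mathbb J_0$. This means that
\[
\bJ_\Sigma\pi+\bA\bA^\star\pi=(0,0,\rho)\quad\text{for some }\rho\in\im\Sigma .
\]
Pairing with $\pi$ gives $\rho\cdot p=\mathcal Q(\pi)$. Put $x=-\bA^\star\pi$ and $\tilde\pi=\pi-(0,0,P\rho)$. Since $\bJ_\Sigma(0,0,P\rho)=(0,0,\rho)$, we have $\bA x=\bJ_\Sigma\tilde\pi$. Consequently,
\begin{equation}\label{aff}
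Ex=\zeta,\qquad\bJ_\Pi\bA x=\bA x .
\end{equation}
Moreover, the function $h(x)=[\bA x,\bJ_P\bA x]+|x|^2$ satisfies
\[
h(x)=[\tilde\pi,\bJ_\Sigma\tilde\pi]+|x|^2=\mathcal Q(\pi)-2\rho\cdot p=-\mathcal Q(\pi)\le0 .
\]

On the affine set \eqref{aff}, which we now know to be nonempty,
\[
h(x)=|x|^2+\langle Cx,(P+\chi\partial P)Cx\rangle+2\zeta^\T\Big(PAx+\int\partial P\,Cx\,d\nu\Big)+\zeta^\T\dot P\zeta .
\]
As $P+\chi\partial P\ge0$, this function is strictly convex there. Its minimizer is linear in $\zeta$. Call it $G\zeta$, and let $G=0$ on $\ker\Sigma$. Then \eqref{inv} and \eqref{diss} hold. The process $G$ is predictable, because it is a Borel function of $E$, $\Pi$, the matrix of $h$ and the Gram matrix of $(I-\bJ_\Pi)\bA$. The last display and $h(G\zeta)\le0$ yield
\[
|G|^2\le c\,(1+|\dot P|+\|\partial P\|^2).
\]
The final assertion follows since $P\in\mathcal S_b$.
\end{proof}

\begin{lemma}\label{lem:sde}
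Assume {\rm(G)}. Let $\xi\in L^2_{\F_s}$ with $\xi\in\im\Sigma(s)$ a.s. Let $f=(0,\gamma,\beta)$ be a square-integrable predictable $\mathbb J$-valued process with $\bJ_\Pi f=f$ a.e. Then the unique solution of
\begin{equation}\label{closed}
dz=(AGz_-+\beta)\,dt+(CGz_-+\gamma)\,dM,\qquad z(s)=\xi,
\end{equation}
satisfies $\Pi z=z$ and
\begin{equation}\label{est}
\E\int_s^T|Gz_-|^2dt\le c\,\E\Big[|\xi|^2+\int_s^T|f|^2dt\Big].
\end{equation}
If $f=0$, then $Gz_-$ is a free solution of least energy starting from $\xi$.
\end{lemma}
\begin{proof}
\emph{Step 1: invariance.} Since $\int_0^T|G|^2dt<\infty$ a.s., \eqref{closed} is a linear equation driven by semimartingales. It has a unique solution $z\in\mathcal S$. Put $y=z-\Pi z$. By \eqref{inv},
\[
\jet z=\bA Gz_-+f+(y_-,0,0),
\]
and $\bJ_\Pi$ fixes the first two terms. Hence
\[
\jet y=(I-\bJ_\Pi)\jet z=(y_-,-\partial\Pi\,y_-,-\dot\Pi y_-).
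\]
By the first relation in \eqref{sing}, $dy^\sharp=-d\Pi^\sharp z_-=-d\Pi^\sharp y_-$. Thus $dy=-d\Pi\,y_-$ and $y(s)=0$. So $y=0$.

\emph{Step 2: the estimate.} Put $x=Gz_-$. Then $\jet z=\bA x+f$ and $z_-=Ex$. Since
\[
\bJ_Pf=\Big(0,\ (P_-+\chi\partial P)\gamma,\ \int\partial P\,\gamma\,d\nu+P_-\beta\Big),
\]
inequality \eqref{diss} gives
\[
[\jet z,\bJ_P\jet z]\le-|x|^2+2[\bA x,\bJ_Pf]+[f,\bJ_Pf]\le-|x|^2+c|f|\big(|f|+|x|+\|\partial P\|\,|z_-|\big).
\]
Also, $z_-^\T dP^\sharp z_-\le0$ by \eqref{sing} and Step 1. Apply Lemma \ref{lem:ito}(b) with $X=P$. Choose increasing stopping times $\tau_k$, a.s.\ equal to $T$ for large $k$, that reduce the local martingale and satisfy $\int_s^{\tau_k}|x|^2dt\le k$. With $\ell_k^2=\E\int_s^{\tau_k}|x|^2dt$, we obtain
\begin{equation}\label{energy}
\ell_k^2+\E[(z^\T Pz)(\tau_k)]\le\E[\xi^\T P(s)\xi]+c\,\E\int_s^{\tau_k}|f|\big(|f|+|x|+\|\partial P\|\,|z|\big)dt .
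\end{equation}
Let $\kappa^2=\E[|\xi|^2+\int_s^T|f|^2dt]$. By Lemma \ref{lem:bmo}(b) and \eqref{doob},
\[
\E\int_s^{\tau_k}\|\partial P\|^2|z|^2dt\le c\,\E\sup_{s\le t\le\tau_k}|z(t)|^2\le c\,(\kappa^2+\ell_k^2).
\]
The Cauchy--Schwarz inequality in \eqref{energy} now gives $\ell_k^2\le c\kappa(\kappa+\ell_k)$. So $\ell_k\le c\kappa$, and \eqref{est} follows.

If $f=0$, then $x$ is a free solution. Fatou's lemma in \eqref{energy}, with $P(T)=H$, bounds its energy by $\E[\xi^\T P(s)\xi]$. By Lemma \ref{lem:sigma}(a), this is the minimum.
\end{proof}

The second half of our criterion concerns a linear equation for $w\in\R^n$, in which $(t,\omega)$ and $v\in\R^r$ are given:
\begin{equation}\label{alg}
\left\{\begin{aligned}
&Ew=0,\\
&(I-\Pi_--\chi\partial\Pi)(Cw+Dv)=0\qquad\nu\text{-a.e.},\\
&(I-\Pi_-)(Aw+Bv)=\int\partial\Pi\,(Cw+Dv)\,d\nu .
\end{aligned}\right.
\end{equation}
Equivalently, $Ew=0$ and $\bJ_\Pi$ fixes $\bA w+\bB v$. The right-hand side of the last line is the It\^o correction. We can now state the main result.

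\begin{theorem}\label{main}
Let the coefficients be bounded and predictable. System \eqref{sys} is well-posed in the sense of Definition \ref{def:wp} if and only if {\rm(G)} holds and there is a bounded predictable $n\times r$ matrix process $F$ such that, for a.e.\ $(t,\omega)$ and every $v$, equation \eqref{alg} has the unique solution $w=Fv$.

In that case, \eqref{sys} has a solution for given $(s,\xi,u)$ if and only if $\xi\in\im\Sigma(s)$ a.s. The solution is $x=Gz_-+Fu$, where
\begin{equation}\label{normal}
dz=\big[AGz_-+(AF+B)u\big]dt+\big[CGz_-+(CF+D)u\big]dM,\qquad z(s)=\xi .
\end{equation}

Under {\rm(G)} alone, uniqueness and existence are characterized separately.
\begin{itemize}
\item[(a)] Zero is the only free solution on $[0,T]$ with $\xi=0$ if and only if, a.e., equation \eqref{alg} with $v=0$ has only the solution $w=0$.
\item[(b)] {\rm(W1)} holds if and only if there is a bounded predictable $F$ such that, a.e., $w=Fv$ solves \eqref{alg} for every $v$.
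\end{itemize}
\end{theorem}
\begin{proof}
Assume (G). We begin with two observations.

(O1) \emph{Let $x$ solve \eqref{sys}, with $z(t)\in\im\Sigma(t)$ a.s.\ for every $t$. Then $w=x-Gz_-$ solves \eqref{alg} with $v=u$, a.e.} Indeed, $\Pi z=z$ by right-continuity, so $\bJ_\Pi$ fixes $\jet z=\bA x+\bB u$. By \eqref{inv} it also fixes $\bA Gz_-$, and $Ew=z_--\Pi_-z_-=0$.

(O2) \emph{Let $w\in L^2_{\mathcal P}(s,T)$ solve \eqref{alg} with $v=u$ a.e., and let $\xi\in\im\Sigma(s)$ a.s. Let $z$ solve \eqref{closed} with $f=\bA w+\bB u$. Then $x=Gz_-+w$ solves \eqref{sys}.} Indeed, by Lemma \ref{lem:sde}, $x$ is square-integrable and $Ex=\Pi_-z_-=z_-$.

\emph{Proof of (a).} Suppose that \eqref{alg} with $v=0$ forces $w=0$. Let $x$ be a free solution with $\xi=0$. Each $z(t)$ with $t<T$ is consistent at $t$, so (O1) gives $x=Gz_-$. Then $z$ solves \eqref{closed} with $f=0$ and $\xi=0$. Hence $z=0$ and $x=0$.

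Conversely, suppose that zero is the only such solution. Let $w$ be any column of the orthogonal projection onto the solution space of \eqref{alg} with $v=0$. It is bounded and predictable. By (O2), $x=Gz_-+w$ is a free solution with $\xi=0$. Therefore $x=0$, then $z=0$, and finally $w=0$ a.e.

\emph{Proof of (b).} Sufficiency is (O2) with $w=Fu$. Conversely, assume (W1), and let $x$ be any solution on $[s,T]$. For $t\in[s,T)$, subtract from $x$ a solution on $[t,T]$ with the same control and initial value zero. The difference is free and starts from $z(t)$. Thus
\begin{equation}\label{stay}
z(t)\in\im\Sigma(t)\quad\text{a.s., for every }t\in[s,T],
\end{equation}
the case $t=T$ being trivial. So (O1) applies to every solution. Taking $s=0$ and $u$ equal to each constant basis vector shows that, a.e., \eqref{alg} is solvable for every $v$. Let $Fv$ be its solution of least norm. Then $F$ is predictable.

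For any control $u$ on $[0,T]$ and a corresponding solution $x$, we have $|Fu|\le|x-Gz_-|$ a.e. The right-hand side is square-integrable, by Lemma \ref{lem:G}, Lemma \ref{lem:bmo}(b) and \eqref{doob}. So multiplication by $F$ maps $L^2_{\mathcal P}$ into $L^2_{\mathcal P}$. By the closed graph theorem it is a bounded operator, and hence $F$ is essentially bounded.

\emph{Proof of the criterion.} We no longer assume (G). If the system is well-posed, then (W2) and \eqref{doob} bound the energy of every free solution by $c\,\E|\xi|^2$. So (G) holds by Lemma \ref{lem:gap}, and (a) and (b) give the condition on \eqref{alg}.

Conversely, assume (G) and that condition. By (O2), a solution exists whenever $\xi\in\im\Sigma(s)$ a.s. In particular (W1) holds, so every solution satisfies \eqref{stay}. This shows that $\xi\in\im\Sigma(s)$ is also necessary. By (O1) and the uniqueness in \eqref{alg}, every solution has the form $x=Gz_-+Fu$. Hence $z$ solves \eqref{normal}, and \eqref{est} with $f=(\bA F+\bB)u$ gives (W2).
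\end{proof}

\begin{remark}
Suppose that there are no jumps in the noise and that the system is well-posed. The proof of Lemma \ref{lem:gap} shows that $\Pi$ is an It\^o process apart from at most $m$ jumps, each of which enlarges its range. This regularity is a conclusion, since the coefficients are only measurable. On the other hand, $G$ need not be bounded. The scalar system $d(t^{1/4}x)=(x+u)\,dt$ is well-posed, with $G=t^{-1/4}$.
\end{remark}

\subsection{The case of constant and regime-switching coefficients}
When a recursion of Wong type can be carried out, it identifies $\Pi$, and the uniformity in Definition \ref{def:wp} is automatic.

\begin{proposition}\label{prop:wong}
Let $\Pi_0=I,\Pi_1,\dots,\Pi_k\in\mathcal S$ be orthogonal projections without singular part such that, a.e.,
\begin{equation}\label{wong}
\{Ex:\ \bJ_{\Pi_i}\bA x=\bA x\}\subset\im\Pi_{i+1},\qquad0\le i<k .
\end{equation}
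Suppose that a bounded predictable $G_*$ satisfies \eqref{inv} with $\Pi_k$ in place of $\Pi$. Then {\rm(G)} holds and $\Pi=\Pi_k$ on $[0,T)$. Moreover, the following are equivalent for $x_0\in\R^m$.
\begin{itemize}
\item[(i)] For $s=0$ and $\xi=x_0$, system \eqref{sys} has exactly one solution for every $u$.
\item[(ii)] System \eqref{sys} is well-posed and $x_0\in\im\Pi_k(0)$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $x$ be a free solution on $[s,T]$. If $\Pi_iz=z$ on $[s,T)$, then $\bJ_{\Pi_i}$ fixes $\jet z=\bA x$ a.e. By \eqref{wong} and right-continuity, $\Pi_{i+1}z=z$ on $[s,T)$. So consistent values lie in $\im\Pi_k(s)$.

Conversely, let $\xi\in L^2_{\F_s}$ lie in $\im\Pi_k(s)$ a.s. Step 1 of the proof of Lemma \ref{lem:sde} applies to $(\Pi_k,G_*)$ with $f=0$. As $G_*$ is bounded, Gronwall's inequality shows that $G_*z_-$ is a free solution with energy at most $c\,\E|\xi|^2$. Lemmas \ref{lem:gap} and \ref{lem:sigma}(a) now give (G) and $\Pi=\Pi_k$ on $[0,T)$.

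By Theorem \ref{main}, (ii) implies (i). Assume (i). Taking $u=0$ shows that $x_0\in\im\Pi_k(0)$. By subtraction, (i) also holds for $\xi=0$. By Theorem \ref{main}(a), equation \eqref{alg} with $v=0$ has a.e.\ only the zero solution.

Fix $s\in(0,T)$. The first part of the proposition also applies to the horizon $s$, and gives the same projection on $[0,s)$. So Theorem \ref{main}(a) gives uniqueness on $[0,s]$. Extend a control on $[s,T]$ by zero, and solve \eqref{sys} on $[0,T]$ with $\xi=0$. The solution vanishes on $[0,s]$, so $z(s)=0$. This proves (W1), and Theorem \ref{main} yields (ii).
\end{proof}

Let $\phi_i:\Theta\to\{1,\dots,l\}$, $1\le i\le l$, be measurable maps such that $\Theta^i=\{\phi_i\ne i\}$ is a subset of $\Theta_0$ of finite measure. Let $\alpha$ be the Markov chain that moves from $i$ to $\phi_i(e)$ at each atom of $N$ with mark $e$. We keep only the states that are accessible from the deterministic state $\alpha(0)$. Suppose that
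\[
(\bA,\bB)=(\bA_i,\bB_i)\qquad\text{when }\alpha(t-)=i,
\]
where $\bA_i,\bB_i$ are formed from constant coefficients $E_i,A_i,B_i,C_i(\cdot),D_i(\cdot)$. A chain independent of the noise acting on $z$ is obtained by using additional marks on which $C_i=D_i=0$.

For a family $Z=(Z_1,\dots,Z_l)$ of subspaces of $\R^m$, let $\mathcal T_i(Z)$ be the set of $(z,\sigma,b)\in\mathbb J$ with
\[
z\in Z_i,\qquad z+\sigma(e)\in Z_{\phi_i(e)}\quad\nu\text{-a.e.},\qquad b-\int_{\Theta^i}\sigma\,d\nu\in Z_i .
\]
Define
\[
Z_i^0=\R^m,\qquad Z_i^{k+1}=\{E_ix:\ \bA_ix\in\mathcal T_i(Z^k)\}.
\]
These subspaces decrease, so they reach a limit $Z^*$ after at most $lm$ steps.

\begin{theorem}\label{thm:switch}
Every such regime-switching system satisfies {\rm(G)}. It has exactly one solution on $[0,T]$ with $\xi=x_0$ for every $u$ if and only if $x_0\in Z^*_{\alpha(0)}$ and, for every $i$ and every $v\in\R^r$, there is exactly one $w\in\ker E_i$ with $\bA_iw+\bB_iv\in\mathcal T_i(Z^*)$. The system is then well-posed.
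\end{theorem}
\begin{proof}
Given $Z$, let $X_i$ be the orthogonal projection onto $Z_i$, and put $X(t)=X_{\alpha(t)}$. Then $X\in\mathcal S$ has no singular part. On $\{\alpha(t-)=i\}$ we have $\partial X(e)=X_{\phi_i(e)}-X_i$ and $\dot X=\int_{\Theta^i}\partial X\,d\nu$.

The first two components of the equation $\bJ_X(z,\sigma,b)=(z,\sigma,b)$ say that $z\in Z_i$ and $z+\sigma(e)\in Z_{\phi_i(e)}$. Given these, the third becomes
\[
(I-X_i)b=\int_{\Theta^i}\partial X\,(z+\sigma)\,d\nu=(I-X_i)\int_{\Theta^i}\sigma\,d\nu .
\]
So $\mathcal T_i(Z)$ is the fixed space of $\bJ_X$. Hence the projections onto $Z^k_{\alpha(t)}$ satisfy \eqref{wong}. Since $Z^*$ is stationary, each basis vector of $Z_i^*$ has the form $E_ix$ with $\bA_ix\in\mathcal T_i(Z^*)$. This defines a matrix $G_*$ in each regime. Proposition \ref{prop:wong} and Theorem \ref{main} complete the proof, because every regime has positive probability at every positive time.
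\end{proof}

\begin{remark}
For $l=1$, the condition asks for exactly one $w\in\ker E$ such that $Aw+Bv$ and almost all $C(e)w+D(e)v$ lie in $Z^*$. This is \cite[Theorem 3.7(c)]{LWW}, here in the natural filtration, and it decides all the cases considered in \cite{LNW}. In the block form of \cite[Theorem 3.2]{LNW}, one finds $Z^*=\R^h\times\{0\}$ and $F=\binom{0}{-B_2}$. The condition $C_{21}=0$ there makes all of $\R^h\times\{0\}$ consistent. It is not needed for a single initial value, as the system $dx_1=0$, $0=(x_2+u)\,dt+x_1\,dW$ with $x_0=0$ shows.
\end{remark}

\subsection{The case of analytic coefficients}
Let $\Theta_0=\emptyset$, and let the coefficients be deterministic and real analytic on $[0,\infty)$. Their ranks may change. Let $\mathbb K$ be the field of real meromorphic functions on $[0,\infty)$. For an analytic projection $X$, the relation $\bJ_X\bA x=\bA x$ is the $\mathbb K$-linear system
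\[
(I-X)Ex=0,\qquad(I-X)C(i)x=0\quad(1\le i\le d),\qquad(I-X)Ax=\dot XEx .
\]
Put $\Pi_0=I$. Given $\Pi_k$, let the columns of $U$ be a basis of $\{Ex:x\in\mathbb K^n,\ \bJ_{\Pi_k}\bA x=\bA x\}$. Put $\Pi_{k+1}=U(U^\T U)^{-1}U^\T$, or $\Pi_{k+1}=0$ if this space is trivial. This matrix is meromorphic and bounded, so it is analytic. The ranges decrease and reach a limit, with projection $\Pi_*$, after at most $m$ steps. Since the rank of an analytic matrix is constant outside a discrete set, \eqref{wong} holds. Consider the linear equations over $\mathbb K$
\begin{equation}\label{mero}
EG_*=\Pi_*,\quad\bJ_{\Pi_*}\bA G_*=\bA G_*,\qquad EF_*=0,\quad\bJ_{\Pi_*}(\bA F_*+\bB)=\bA F_*+\bB .
\end{equation}

\begin{theorem}\label{thm:analytic}
Let the noise be Brownian and the coefficients deterministic and analytic on $[0,\infty)$. System \eqref{sys} is well-posed for every horizon $T>0$ if and only if \eqref{mero} has exactly one solution $(G_*,F_*)$ over $\mathbb K$, and this solution has no pole in $[0,\infty)$.
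\end{theorem}
\begin{proof}
If $G_*$ solves the first two equations, then so does $G_*\Pi_*$. Thus uniqueness implies $G_*=G_*\Pi_*$. It also implies pointwise uniqueness outside a discrete set. Sufficiency now follows from Proposition \ref{prop:wong} and Theorem \ref{main}.

Conversely, suppose that the system is well-posed for every horizon. Since the recursion is stationary, the first two equations have a meromorphic solution $G_*=G_*\Pi_*$. Let $[s,T]$ contain no pole of $G_*$. The first part of the proof of Proposition \ref{prop:wong}, applied on $[s,T]$, shows that the projection $\Pi$ for the horizon $T$ equals $\Pi_*$ on $[s,T)$. By Theorem \ref{main}, the last two equations in \eqref{mero} are uniquely solvable at almost every point of $[s,T]$. This is a statement about ranks of analytic matrices, so it holds over $\mathbb K$. The equations for $G_*$ have the same homogeneous part, so $G_*$ is unique too.

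Suppose that $G_*$ has a pole $t_0$. Choose $T>t_0$ with no pole in $(t_0,T]$. Then $\Pi=\Pi_*$ on $(t_0,T)$, and uniqueness gives $G=G_*$ a.e.\ there. This contradicts $\int_0^T|G|^2dt<\infty$. So $G_*$ has no pole, and $\Pi=\Pi_*$ on $[0,T)$ for every $T$. Then $F_*$ agrees a.e.\ on $[0,T]$ with the bounded process $F$, and it has no pole either.
\end{proof}

\section{Finite-horizon stochastic singular LQ control problem}
A pair $(x,u)$ is admissible if it solves \eqref{sys} on $[0,T]$ with $\xi=x_0$.

\medskip
\textbf{Problem (SLQ).} Among the admissible pairs, minimize
\[
J(x,u)=\E\Big[\int_0^T(x^\T Qx+u^\T Ru)\,dt+z(T)^\T H_0z(T)\Big].
\]

As in \cite{PZ,LWW}, we regard $(x,u)$ as a free solution of the augmented system with coefficients $\hat\bA(x,u)=\bA x+\bB u$. We make the following assumptions.
\begin{itemize}
\item[(H1)] $Q$ and $R$ are bounded, predictable and uniformly positive definite. The matrix $H_0\ge0$ is bounded and $\F_T$-measurable.
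\item[(H2)] The augmented system satisfies (G).
\end{itemize}
By Lemma \ref{lem:gap}, condition (G) does not depend on $H$, and it is preserved by predictable linear changes of the unknown that are bounded with bounded inverse. If \eqref{sys} is well-posed, then (H2) holds: by Theorem \ref{main}, any initial value admitted by some control is admitted by $u=0$, with the required energy bound. Hence (H2) also holds if a bounded feedback $u=Kx+v$ makes the system well-posed. By Theorem \ref{thm:switch}, it holds for all constant and regime-switching systems.

The symmetric matrix $\hat\bA^\star\hat\bA$ is bounded. Choose $\varepsilon>0$ such that
\[
S=\mathrm{diag}(Q,R)-\varepsilon\hat\bA^\star\hat\bA
\]
is uniformly positive definite. Let $\hat\Sigma$ and $\hat G$ be given by Lemmas \ref{lem:sigma} and \ref{lem:G} for the coefficients $\hat\bA S^{-1/2}$ and the weight $H=H_0+\varepsilon I$.

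\begin{theorem}\label{thm:LQ}
Under {\rm(H1)} and {\rm(H2)}, admissible pairs exist if and only if $x_0\in\im\hat\Sigma(0)$. In that case, Problem (SLQ) has a unique optimal pair, and
\[
\binom{\bar x}{\bar u}=S^{-1/2}\hat G\,\bar z_-,\qquad J(\bar x,\bar u)=x_0^\T\big(\hat\Sigma(0)^+-\varepsilon I\big)x_0 .
\]
Here $\bar z$ is the unique solution of the normal SDE obtained by inserting this feedback in the first line of \eqref{sys}.
\end{theorem}
\begin{proof}
We pass to an equivalent cost, in the spirit of \cite{Yu}. For an admissible pair $\hat x=(x,u)$, It\^o's formula gives
\[
\E|z(T)|^2-|x_0|^2=\E\int_0^T[\hat\bA\hat x,\hat\bA\hat x]\,dt .
\]
Therefore
\[
J(x,u)+\varepsilon|x_0|^2=\E\Big[z(T)^\T Hz(T)+\int_0^T|S^{1/2}\hat x|^2dt\Big].
\]
The map $\hat x\mapsto S^{1/2}\hat x$ is a bijection from the admissible pairs onto the free solutions for $\hat\bA S^{-1/2}$ that start from $x_0$. The right-hand side is their energy. Lemmas \ref{lem:sigma}(a) and \ref{lem:sde} give the feasibility condition, the value and a minimizer. Uniqueness follows from strict convexity.
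\end{proof}

\section{Examples}
In this section, $d=1$ and $\Theta_0=\emptyset$.

\begin{example}
Let $m=2$ and $n=r=1$. Put $\rho=(\cos W,\sin W)^\T$ and $\rho^\perp=(-\sin W,\cos W)^\T$, and consider
\[
d(\rho x)=(-\tfrac12\rho x+Bu)\,dt+(\rho^\perp x+Du)\,dW .
\]
Here $\bA x=x\,\jet\rho$. So Proposition \ref{prop:wong} applies with $k=1$, $\Pi_1=\rho\rho^\T$ and $G_*=\rho^\T$. We have $\partial\Pi=\rho^\perp\rho^\T+\rho(\rho^\perp)^\T$. By Theorem \ref{main}, the system is well-posed if and only if
\[
\rho^\perp\cdot D=0\qquad\text{and}\qquad\rho^\perp\cdot B=\rho\cdot D\qquad\text{a.e.}
\]
Thus $(B,D)=(0,\rho)$ is ill-posed, although both vectors lie in $\im\Pi$. The choice $(B,D)=(\rho^\perp,\rho)$ is well-posed, with $dx=u\,dW$. In contrast, every frozen system has $Z^*=\{0\}$ and is well-posed only if $B=D=0$.
\end{example}

\begin{example}
With the set $S$ of Example \ref{ex:intro}, consider the scalar system
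\[
d(1_Sx)=(x+Bu)\,dt+(Cx+Du)\,dW .
\]
The rank of $E$ is constant on no interval. Every solution has $z=0$, so $\Sigma=0$ on $[0,T)$ and {\rm(G)} holds. Equation \eqref{alg} reads $1_Sw=0$, $Cw+Dv=0$, $w+Bv=0$. The system is therefore well-posed if and only if $1_SB=0$ and $D=CB$ a.e.
\end{example}

\begin{example}\label{ex:gap}
Consider $d(tx)=(\lambda x+u)\,dt$. Every value is consistent at each $s>0$, so $\Sigma\Sigma^+=1$ on $(0,T]$. With this projection, \eqref{alg} has the unique solution $w=0$.

For $\lambda=1$, every constant $x$ is a free solution on $[0,T]$ with $\xi=0$. So {\rm(G)} cannot be omitted from Theorem \ref{main}. In fact, $\Sigma(t)=t^2/(T^2+T-t)$ when $H=1$.

For $\lambda=-1$ and $\xi=0$, there is exactly one solution for every $s$ and $u$, namely $x(t)=t^{-2}\int_s^t\theta u(\theta)\,d\theta$. It is square-integrable by Hardy's inequality. However, the free solution $x=st^{-2}$ has $z(s)=1$ and $\int_s^T|x|^2dt\sim1/(3s)$ as $s\downarrow0$. So {\rm(W2)} fails.
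\end{example}

\section{Conclusions}
For linear stochastic singular systems with bounded predictable coefficients, well-posedness in the sense of Definition \ref{def:wp} is equivalent to a spectral gap for $\Sigma$ together with the unique bounded solvability of \eqref{alg}. Every well-posed system reduces to the normal SDE \eqref{normal}, and under (H1) its LQ problem has an optimal feedback. The criterion is finite in the regime-switching and analytic cases of Section 3. We have not treated infinite horizons or, for general coefficients, unique solvability without a uniform estimate.

\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
We prove Lemma \ref{lem:sigma}. Steps 3 and 4 adapt the arguments of \cite{Tang,ZYM}. We include them because our problem has jumps and a control with values in $L^2(\nu)$.

\emph{Step 1: free solutions form an orthogonal complement.} Fix $s<T$. Give the space of pairs $(\zeta,x)\in L^2_{\F_T}\times L^2_{\mathcal P}(s,T)$ the squared Hilbert norm $\E[\zeta^\T H\zeta+\int_s^T|x|^2dt]$. For $p\in\mathcal I_s$, put $Lp=(H^{-1}p(T),-\bA^\star\jet p)$. Its squared norm is $J_s^*(p)$.

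Given $(\zeta,x)$, define $z\in\mathcal I_s$ by $\dot z=Ax$, $\partial z=Cx$ and $z(s)=\E[\zeta-\int_s^TAx\,dt\,|\,\F_s]$. By It\^o's formula for $z\cdot p$, the inner product of $(\zeta,x)$ and $Lp$ is
\begin{equation}\label{pair}
\E\Big[z(s)\cdot p(s)+(\zeta-z(T))\cdot p(T)+\int_s^T(z-Ex)\cdot\dot p\,dt\Big].
\end{equation}
Suppose that this vanishes whenever $p(s)=0$. By martingale representation, we may take $p(t)=\E[\zeta-z(T)\,|\,\F_t]$, which gives $\zeta=z(T)$. Arbitrary $\dot p$ then gives $z=Ex$ a.e. The converse is clear. Hence
\[
\mathcal N=\{Lp:\ p(s)=0\}^\perp
\]
is the space of pairs $(z(T),x)$ of free solutions, and the squared norm on $\mathcal N$ is the energy.

\emph{Step 2: the matrix $\Sigma(s)$ and assertion (a).} Let $\mathcal E:\mathcal N\to L^2_{\F_s}$ be the bounded operator that assigns the initial value $z(s)$. By \eqref{pair}, $\mathcal E^*\eta$ is the orthogonal projection of $Lp$ onto $\mathcal N$, for any $p$ with $p(s)=\eta$. Its squared norm is therefore the infimum in Problem (DP).

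The operator $\mathcal E$ commutes with multiplication by $1_O$ for $O\in\F_s$, and this multiplication is self-adjoint on both spaces. So $\mathcal E\mathcal E^*$ is multiplication by an $\F_s$-measurable matrix $\Sigma(s)\ge0$. Processes $p$ that are constant in time show that $\Sigma(s)\le cI$. By polar decomposition, $\mathcal E$ and multiplication by $\Sigma(s)^{1/2}$ have the same range, and the least norms of preimages agree. This is (a). For $s=T$, the value matrix is $\Sigma(T)=H^{-1}$.

\emph{Step 3: dynamic programming.} Let $p\in\mathcal I_0$, $s\le t$ and $O\in\F_s$. Follow $1_Op$ on $[s,t]$, and continue with a nearly optimal process. This shows that
\begin{equation}\label{sub}
p(t)^\T\Sigma(t)p(t)+\int_0^t|\bA^\star\jet p|^2d\theta\quad\text{is a submartingale.}
\end{equation}
In particular, with $Y=\Sigma+\int_0^\cdot AA^\T dt$, the process $\eta^\T Y\eta$ is a bounded submartingale for each $\eta\in\R^m$.

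Its mean is right-continuous. Indeed, let $p\in\mathcal I_s$ with $p(s)=\eta$. Then $\E[p(t)^\T\Sigma(t)p(t)]\le J_s^*(p)$ for $t>s$, and $p(t)\to\eta$ in $L^2$ as $t\downarrow s$. Since $\Sigma$ is bounded, taking the infimum over $p$ gives
\[
\limsup_{t\downarrow s}\E[\eta^\T\Sigma(t)\eta]\le\E[\eta^\T\Sigma(s)\eta].
\]
The submartingale property gives the opposite bound. By polarization, $\Sigma$ has a c\`adl\`ag modification, which is unique up to indistinguishability.

\emph{Step 4: the decomposition and assertion (b).} By the Doob--Meyer theorem and polarization, $Y$ is the sum of a martingale and a predictable process $\Lambda$ with $\Lambda(0)=0$ and $d\Lambda\ge0$. Since $Y$ is bounded, $\E[\operatorname{tr}(\Lambda(T)-\Lambda(\tau))\,|\,\F_\tau]\le c$ for all stopping times $\tau\le T$. The martingale part of a bounded submartingale is square-integrable. Hence $\Sigma\in\mathcal S$, with $dV=d\Lambda-AA^\T dt$ and $d\Sigma^\sharp\ge0$.

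With the Frobenius norm, the process
\[
\operatorname{tr}\Sigma^2-\int\|\partial\Sigma\|^2dt-2\int\operatorname{tr}(\Sigma_-\,dV)-\sum|\Delta V|^2
\]
is a local martingale. Localization gives
\[
\E\Big[\int_\tau^T\|\partial\Sigma\|^2dt\,\Big|\,\F_\tau\Big]\le c+c\,\E\Big[\int_{(\tau,T]}|dV|\,\Big|\,\F_\tau\Big]\le c .
\]
So $\Sigma\in\mathcal S_b$.

By Lemma \ref{lem:ito}(b), the predictable part of the submartingale \eqref{sub} has absolutely continuous density $\mathcal Q(\jet p)$. Thus $\mathcal Q(\jet p)\ge0$ a.e. Take $p(t)=\eta+at+\int_0^tq\,dM$, with $\eta,a\in\mathbb Q^m$ and $q$ in a countable dense subset of $L^2(\nu;\R^m)$. Outside one null set, the inequality holds for all these processes at once. At each such $(t,\omega)$, their jets are dense in $\mathbb J$, because $\eta$ varies freely for fixed $(q,a)$. Continuity of $\mathcal Q$ gives \eqref{lmi}.
\hfill$\Box$

\end{document}
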